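\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Upd}{\mathsf{Update}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}

\title{Sampling at the Optimal Rate with Near-Optimal Data\\ in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data and how much time are needed to answer $k$ adaptive statistical queries to accuracy $\alpha$ with probability $1-\beta$. Known sublinear-time mechanisms use $\tilde O(\sqrt k/\alpha^2)$ samples. The optimal sample size, $\tilde O(\sqrt k/\alpha+1/\alpha^2)$, was recently attained by a mechanism that passes over its data for every query. We give a mechanism with this sample size that spends $\tilde O(1/\alpha^2)$ time on each query in the worst case. On average it evaluates a query on only $(1+o(1))\ln(k/\beta)/(2\alpha^2)$ points, which is what Hoeffding's inequality prescribes for queries fixed in advance. We prove that this number is optimal, including its leading constant, even for non-adaptive queries and unlimited data. We close with an application to adaptive convex optimization.
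\end{abstract}

\noindent\textbf{Keywords:} Adaptive data analysis, differential privacy, sublinear-time algorithms

\section{Introduction}

A dataset is rarely analyzed only once. Later questions are chosen in light of earlier answers, so they depend on the data, and the usual guarantees against overfitting no longer apply. Adaptive data analysis \citep{dwork15a,hardt14} restores such guarantees by placing a mechanism between the analyst and the data. The mechanism consumes two resources: the samples it must collect, and the time it spends on each query.

\citet{fish20} showed that the second resource can be made very small. Their mechanism evaluates each of $k$ queries on $O(\log(k)/\alpha^2)$ random points and needs $\tilde O(\sqrt k/\alpha^2)$ samples, the best sample size known at the time. Speed therefore came at no cost in data. That conclusion has since been reopened: \citet{gribelyuk26} reduced the sample size to a nearly optimal $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ by maintaining weights on the sample and averaging over all of it. For large $k$, one must now give up either a factor of $1/\alpha$ in data or a factor of $\alpha\sqrt k$ in time.

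This paper shows that neither loss is necessary, and determines the number of query evaluations up to a factor of $1+o(1)$.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcc}
\toprule
& total query evaluations & sample complexity\\
\midrule
\citet{fish20} & $O\big(k\log(k)/\alpha^2\big)$ & $O\big(\sqrt k\log(k)\log^{3/2}(1/\alpha)/\alpha^2\big)$\\[3pt]
\citet{blanc23} & $O\big(k\log(k)/\alpha^2\big)$ & $O\big(\sqrt{k\log k}/\alpha^2\big)$\\[3pt]
\citet{gribelyuk26} & $\tilde O\big(k^{3/2}/\alpha+k/\alpha^2\big)$ & $\big(\sqrt k/\alpha+1/\alpha^2\big)\polylog(k/\alpha)$\\
\midrule
Theorem~\ref{thm:main} & $(1+\kappa+o(1))\,k\ln(k)/(2\alpha^2)$ & $O\big(\sqrt{k\log(1/\alpha)}/\alpha\big)+\polylog(k/\alpha)/\alpha^2$\\[3pt]
lower bounds & $(1-o(1))\,k\ln(k)/(2\alpha^2)$ & $\tilde\Omega\big(\sqrt k/\alpha+1/\alpha^2\big)$\\
\bottomrule
\end{tabular}}
\caption{Cost of $k$ adaptive statistical queries at accuracy $\alpha$ and a small constant failure probability. Here $\kappa>0$ is any constant. The evaluation count for \citet{gribelyuk26} corresponds to one pass over the sample per query. The lower bound on evaluations is Proposition~\ref{prop:lower}. For the one on samples, see \citet{hardt14} and \citet{steinke15}.}
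\label{tab:results}
\end{table}

\subsection{Motivation and Results}

A mechanism holds $n$ independent draws from an unknown distribution $D$. An analyst submits functions $q_1,\dots,q_k$ with values in $[0,1]$, each chosen after seeing the previous answers. With probability $1-\beta$, every answer must be within $\alpha$ of the mean of its query under $D$.

Table~\ref{tab:results} compares our bounds with earlier ones. Our main result (Theorem~\ref{thm:main}) has two notable cases.\footnote{$\tilde O$ hides powers of $\log(k/(\alpha\beta))$, and of the logarithm of the dimension in Section~\ref{sec:opt}.}
\begin{itemize}
\item With $n=\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, every query is answered in $\tilde O(1/\alpha^2)$ time, and the total number of evaluations is $(1+o(1))\,k\ln(k/\beta)/(2\alpha^2)$ as $k/\beta\to\infty$.
\item If $k\ge\alpha^{-2-c}$ for a constant $c>0$ and $\beta\ge k^{-O(1)}$, then every query is answered in $O(\log(k)/\alpha^2)$ time using $n=O\big(\sqrt{k\log(1/(\alpha\beta))}/\alpha\big)$ samples. Even if time is ignored, this sharpens the bound of \citet{gribelyuk26} by removing its $\polylog k$ factor.
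\end{itemize}
We also prove that $(1-o(1))\,k\ln(k/\beta)/(2\alpha^2)$ evaluations are necessary as $\alpha\to0$ and $k/\beta\to\infty$ (Proposition~\ref{prop:lower}). This strengthens the $\Omega(k/\alpha^2)$ bound of \citet{fish20}. It holds for non-adaptive queries and unlimited data. To first order, then, neither adaptivity nor a nearly minimal dataset increases the number of evaluations.

Like that of \citet{gribelyuk26}, our mechanism splits the sample into blocks and learns weights that cancel the analyst's overfitting. Subsampling their averages would not give these bounds. Each of their corrections rewrites whole blocks of weights, corrections are repeated until all blocks agree, and every query is compared across the whole hierarchy. We use three ideas to avoid these costs.

First, we answer through a telescoping sum, which we call the \emph{ladder}. It is valid whatever the current weights are. Poor weights only make it leak more information, so we never wait for them to converge and can update a few at a time. Second, weights are updated only in a small random fraction of rounds, called \emph{audits}. Third, in most other rounds a cheap guess is certified against a plain, noiseless subsample, and the ladder is skipped. This test passes only when running the ladder would have given the same answer and the same state. It therefore needs no privacy protection, which is why it can use the exact constant from Hoeffding's inequality.

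\subsection{Previous Work}

\citet{dwork15a} connected adaptive data analysis to differential privacy, and \citet{bassily16} obtained the sample size $\tilde O(\sqrt k/\alpha^2)$. \citet{dagan22} removed its $\log k$ factors using bounded noise. \citet{fish20} achieved sublinear time through privacy amplification by sampling \citep{kasiviswanathan08}, and \citet{blanc23} showed that sampling alone is enough. The rate $\sqrt k/\alpha^2$ is optimal for mechanisms that guarantee post hoc generalization \citep{nissim18}, a stronger property than accuracy.

The closest work is \citet{gribelyuk26}, which went below this rate. The following parts of our design appear there: a hierarchy of reweighted blocks with geometrically decreasing privacy parameters, the principle that a more private block needs fewer corrections, and the use of hard limits to avoid circularity between privacy and the number of corrections. Their theorem concerns sample size, and we do not use it in our proofs.

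Several other tools are adapted from earlier work. Paying in privacy only for a learner's mistakes is the idea behind private multiplicative weights \citep{hardt10}, and checking guesses on a holdout is due to \citet{dwork15b}. Lemma~\ref{lem:transfer} uses the monitor argument of \citet{bassily16}; see \citet{feldman17b} for a related multiplicative bound. Lemma~\ref{lem:comp} is a form of the target-charging technique of \citet{cohen23}. Lemma~\ref{lem:regret} applies online gradient descent \citep{zinkevich03} to randomly chosen rounds, as in label-efficient prediction \citep{cesabianchi05}. We prove the versions we need.

\section{Model and Preliminaries}

A stateful mechanism $\M$ receives a sample $S\sim D^n$, where $D$ is an unknown distribution on a finite set $X$. In round $t\in[k]$, an analyst $\A$ submits a query $q_t$ and receives an answer $a_t$. As usual, $\A$ may know $D$ but observes only the answers. In particular, it does not see which points were evaluated or how long a round took. By fixing its coins, we may assume that $\A$ is deterministic.

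\subsection{Statistical Queries and Their Cost}

For $f:X\to\mathbb R$, let $f(D)$ be its expectation and $f(S)$ its average over $S$. Write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$. A \emph{statistical query} is a function $q:X\to[0,1]$.

\begin{definition}
$\M$ is \emph{$(\alpha,\beta)$-accurate} on $D$ if, against every analyst, $\Pr[\max_t|a_t-q_t(D)|\le\alpha]\ge1-\beta$.
\end{definition}

The mechanism accesses a query through an oracle, and one call returning $q(x)$ is an \emph{evaluation}. We charge unit time for an evaluation, an arithmetic operation, an array access, or the draw of a random index or noise variable. Charging $O(\log n)$ per index, as \citet{fish20} do, multiplies our time bounds by $O(\log n)$ and does not change the evaluation counts. The sample is stored in advance, with one number per point, initially zero.

\subsection{Differential Privacy and a Multiplicative Transfer Theorem}

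\begin{definition}[\citealp{dwork06}]
An algorithm $\mathcal P$ is \emph{$(\epsilon,\delta)$-private} if $\Pr[\mathcal P(S)\in E]\le e^\epsilon\,\Pr[\mathcal P(S')\in E]+\delta$ for every event $E$ and all samples $S,S'$ that differ in one point.
\end{definition}

Most of our data will be protected only with $\epsilon\gg\alpha$. This permits overfitting, but only of a multiplicative kind, which reweighting can undo.

\begin{lemma}\label{lem:transfer}
Let $0<\epsilon\le1/8$, $0<\xi\le1/2$ and $\eta>0$. Suppose that an $(\epsilon,\delta)$-private algorithm receives $S\sim D^N$ and outputs $f:X\to[0,1]$, where $\delta\le\eta\xi/8$ and $N\ge16\ln(2/\xi)/(\epsilon\eta)$. Then each of the inequalities
\[
f(D)\le e^{2\epsilon}f(S)+\eta,\qquad f(S)\le e^{2\epsilon}f(D)+\eta
\]
fails with probability at most $\xi$.
\end{lemma}

To establish privacy, we charge the entries of a transcript one at a time. Consider a process that outputs a transcript of bounded length, where the entries so far determine whether it stops. Fix two inputs $S,S'$. Given the earlier entries, let $P$ and $Q$ be the laws of the next entry $Y$ under $S$ and $S'$, and let $Z=\ln\frac{dP}{dQ}(Y)$. The earlier entries also determine which of two rules applies:
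\begin{itemize}
\item a \emph{dense} entry is charged $\E_P[Z^2]$;
\item a \emph{sparse} entry is charged $30b^2$ if $Y\ne0$, and nothing if $Y=0$.
\end{itemize}
Here $b$ is the bound in the next lemma.

\begin{lemma}\label{lem:comp}
Let $0<\epsilon\le1$ and $0<\delta\le1/e$. Suppose that $P$ and $Q$ are always mutually absolutely continuous, with $|Z|\le b\le\epsilon/(16\ln(1/\delta))$. Suppose also that every transcript has total charge at most $\epsilon^2/(8\ln(1/\delta))$. Then $\Pr_S[E]\le e^\epsilon\,\Pr_{S'}[E]+\delta$ for every event $E$ of the transcript.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:transfer} and~\ref{app:comp}.

\section{Answering Statistical Queries}\label{sec:sq}

The mechanism is built from two routines, one that estimates an average and one that adjusts weights. Each touches only a few points.

\paragraph{Estimates.}
Let $v\in[-3,3]^N$ have mean $\bar v$, and let $0<\eta\le1$ and $\rho\ge1$. The routine $\Est(\bar v;\eta,\rho)$ draws $\ell=\lceil162\rho/\eta^2\rceil$ indices $i_1,\dots,i_\ell$ uniformly with replacement and returns
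\[
\frac{v_{i_1}+\dots+v_{i_\ell}}{\ell}+\frac\eta3\,(U+W).
\]
Here $W$ is Laplace with scale $1/\rho$, and $U$ independently has density $\frac32(1-|u|)^2$ on $[-1,1]$. Only the sampled coordinates of $v$ are computed.

\paragraph{Parameters.}
The mechanism has a slack $\kappa\in(0,1]$ and an integer depth $L$. Let $C$ be a sufficiently large absolute constant, and set
\begin{gather*}
\tau=\frac{\kappa\alpha}{68},\qquad \gamma=\frac{\tau}{11L},\qquad r=\ln\frac{100Lk}{\beta},\qquad \theta=\frac1{L^4r},\qquad
\Lambda_0=\ln\frac{64}{\tau\beta},\qquad \Lambda=\ln\frac{8e^r}{\gamma},\\
N_0=\left\lceil C\left(\frac{\sqrt{k\Lambda_0}}{\tau}+\frac{\Lambda_0}{\theta^2\tau^2}\right)\right\rceil,\qquad
m=\left\lceil C\left(\frac{\sqrt{\theta k\Lambda}}{\gamma}+\frac{k^{1/L}r^2\Lambda}{\theta\gamma^2}\right)\right\rceil,\\
\ell_*=\left\lceil\frac{\ln(4k/\beta)}{2(\alpha-17\tau)^2}+\frac{\ln(2/\theta)}{2\tau^2}\right\rceil,\\
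\lambda_0=\min\left\{1,\ \frac\theta2\sqrt{k/N_0}\right\},\qquad
\lambda_j=\min\left\{1,\ \tau k^{(L+1-j)/(2L)}\right\}\quad(1\le j\le L+1).
\end{gather*}

\paragraph{Blocks and weights.}
Split the sample into a block $S_0$ of size $N_0$ and blocks $S_1,\dots,S_{L+1}$ of size $m$. Let $x_{j,i}$ be the $i$th point of $S_j$. For $0\le j\le L$, this point has weight $1+g_{j,i}$, where $g_{j,i}\in[-\lambda_j,\lambda_j]$ starts at $0$. For the current query $q$, define
\begin{align*}
w&=\frac1{N_0}\sum_i(1+g_{0,i})\,q(x_{0,i}),\\
u_j&=\frac1{|S_j|}\sum_ig_{j,i}\,q(x_{j,i})&&(0\le j\le L),\\
d_j&=\frac1m\sum_i\big[q(x_{j+1,i})-(1+g_{j,i})\,q(x_{j,i})\big]&&(1\le j\le L).
\end{align*}
When $\Est$ is applied to one of these averages, $v$ is the vector of its summands. For any weights,
\begin{equation}\label{eq:telescope}
q(S_{L+1})=q(S_1)+\sum_{j=1}^L(u_j+d_j).
\end{equation}
The terms $u_j$ reveal little because their summands are small. The terms $d_j$ will reveal little because they are rarely large enough to matter. Block $0$ is trained so that $w$ is usually close to $q(D)$.

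\paragraph{Updates.}
Put $\eta_0=\tau$ and $\eta_j=\gamma$ for $j\ge1$. For a sign $s$, the routine $\Upd(j,s)$ chooses a uniformly random cyclic interval of $\lceil13r/\eta_j^2\rceil\le|S_j|$ indices of $S_j$. For each $i$ in the interval, it replaces $g_{j,i}$ by the point of $[-\lambda_j,\lambda_j]$ nearest to $g_{j,i}+\eta_j\,s\,q(x_{j,i})$.

\begin{algorithm}[ht]
\caption{One round of the mechanism $\M$, on query $q$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Declare the round an \emph{audit} with probability $\theta$.
\STATE \emph{Guess:} $z:=\Est(w;\tau,r)$ in an audit, and $z:=\Est(w;\tau,\ln(3/\theta))$ otherwise.
\IF{the round is not an audit}
\STATE Let $h$ be the average of $q$ over $\ell_*$ points drawn with replacement from $S_{L+1}$.
\STATE \emph{Test:} if $|z-h|\le14\tau$, \textbf{return} $z$.
\ENDIF
\STATE $y_0:=\Est(q(S_1);\gamma,r)$.
\FOR{$j=1,\dots,L$}
\STATE $\hat u_j:=\Est(u_j;\gamma,r)$ and $\hat d_j:=\Est(d_j;\gamma,r)$.
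\STATE $e_j:=\hat d_j$ if $|\hat d_j|>8\gamma$, and $e_j:=0$ otherwise.
\ENDFOR
\STATE \emph{Ladder:} $y:=y_0+\sum_{j=1}^L(\hat u_j+e_j)$.
\IF{the round is an audit}
\STATE Run $\Upd(j,\sign e_j)$ for every $j\in[L]$ with $e_j\neq0$.
\STATE If $|y-z|>8\tau$, run $\Upd(0,\sign(y-z))$.
\ENDIF
\RETURN the point of $[y-\alpha+2\tau,\ y+\alpha-2\tau]$ nearest to $z$.
\end{algorithmic}
\end{algorithm}

The mechanism $\M$ runs Algorithm~\ref{alg:main} on each query, with two provisions. If the ladder has been computed $\lceil7\theta k\rceil$ times, $\M$ gives up and answers $0$ from then on. And if $k<8\Lambda/\theta^2$, it does not use Algorithm~\ref{alg:main} at all, and instead averages each query over its own $\lceil\ln(2k/\beta)/(2\alpha^2)\rceil$ fresh points.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $\alpha,\beta\in(0,1/2]$, $\kappa\in(0,1]$ and $1\le L\le\lceil\ln k\rceil$. The following hold with absolute implied constants.
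\begin{enumerate}
\item On every query, $\M$ takes $O\big(L^3\ln(k/\beta)/(\kappa\alpha)^2\big)$ time. It never evaluates an earlier query again.
\item On every execution, the total number of evaluations is at most
\[
\frac{k}{2\alpha^2}\left((1+\kappa)\ln\frac k\beta+O\Big(\kappa^{-2}\ln\ln\frac k\beta\Big)\right),
\]
and the total time is at most a constant multiple of this bound.
\item $\M$ is $(\alpha,\beta)$-accurate on every distribution, using
\[
n=O\left(\frac{\sqrt{k\ln\frac1{\kappa\alpha\beta}}}{\kappa\alpha}+\frac{L^8\,k^{1/L}\,\ln^4\frac{k}{\kappa\alpha\beta}}{(\kappa\alpha)^2}\right)
\]
samples.
\end{enumerate}
\end{theorem}

Taking $L=\lceil\ln k\rceil$ and constant $\kappa$ gives the entry in Table~\ref{tab:results}. The same $L$ with $\kappa=\ln^{-1/3}(k/\beta)$ gives the first case in the introduction. For the second, take $\kappa=1$ and a constant $L>2+4/c$, or $L=\lceil\ln k\rceil$ if that is smaller. Since $1/\alpha\le k^{1/(2+c)}$, the second term of $n$ is then $O(\sqrt k/\alpha)$. The sharp constant applies to the total cost. The worst-case cost of a single query is optimal up to a factor $O(L^3/\kappa^2)$.

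\begin{proof}[Proof of parts 1 and 2]
Both are immediate if $k<8\Lambda/\theta^2$. Otherwise, a round that stops at the test makes $\ell_*+O(\ln(3/\theta)/\tau^2)$ evaluations. A round that computes the ladder makes at most $O(Lr/\gamma^2)=O(L^3r/\tau^2)$ more. In both cases time is proportional to the number of evaluations. Since $r=O(\ln(k/\beta))$ and $\ln(3/\theta)=O(\ln\ln(k/\beta))$, part 1 follows.

The ladder is computed $O(\theta k)$ times and $\theta L^3r\le1$. The total is therefore $k\ell_*+O(k\ln(3/\theta)/\tau^2)$. Part 2 follows because $(\alpha-17\tau)^{-2}=\alpha^{-2}(1-\kappa/4)^{-2}\le(1+\kappa)\alpha^{-2}$.
\end{proof}

Part 3 rests on one fact about each routine. The first describes how sampling amplifies the privacy of $\Est$. Its second-moment bound does not depend on the confidence parameter $\rho$. This is the purpose of the noise $U$, and it keeps logarithms of $k$ out of the leading term of $n$.

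\begin{lemma}\label{lem:est}
The output of $\Est(\bar v;\eta,\rho)$ is within $\eta$ of $\bar v$ with probability at least $1-3e^{-\rho}$. Moreover, let $v,v'\in[-M,M]^N$ differ in one coordinate, where $M\le3$ and $36\rho/(N\eta)\le1/8$. Then the output laws $P,Q$ on $v,v'$ have positive densities, and $Z=\ln(dP/dQ)$ satisfies
\[
|Z|\le\frac{36\rho}{N\eta},\qquad \E_P[Z^2]\le\frac{1000M^2}{(N\eta)^2}.
\]
\end{lemma}

The second says that updating a few random weights at a time competes with the best fixed weights.

\begin{lemma}\label{lem:regret}
Let $\lambda,\eta,p\in(0,1]$ and $g^1=0\in\mathbb R^N$. In step $t=1,\dots,K$, a vector $v^t\in[-1,1]^N$ is chosen based on the past. Then a set $I_t\subseteq[N]$ is drawn that contains each index with conditional probability $p$. For $i\in I_t$, let $g_i^{t+1}$ be the point of $[-\lambda,\lambda]$ nearest to $g^t_i+\eta v^t_i$. The other coordinates do not change. With probability at least $1-3\exp\big(-pK\eta^2/(13\lambda^2)\big)$,
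\[
\frac1{KN}\sum_{t}\langle g^t,v^t\rangle\ \ge\ \frac\lambda N\sum_i\Big|\frac1K\sum_tv_i^t\Big|-2\eta.
\]
\end{lemma}

These combine as follows. If $d_j$ were large too often, Lemma~\ref{lem:regret} would yield a function whose averages on $S_j$ and $S_{j+1}$ differ by more than any weights in $[1-\lambda_j,1+\lambda_j]$ can explain. Lemma~\ref{lem:transfer} rules this out. So few of the $e_j$ are nonzero, and by Lemma~\ref{lem:comp} the next block can be kept more private than $S_j$. The last block is private enough to be accurate without weights. Appendix~\ref{app:main} proves both lemmas and part 3.

The constant in part 2 cannot be improved.

\begin{proposition}\label{prop:lower}
For every $\kappa\in(0,1)$ there is $c>0$ with the following property. Let $\alpha\le c$, $\beta\le1/8$ and $\beta/k\le c$, and let $D$ be uniform on a set $X$ with $|X|\ge\ln(2k/\beta)/(c\alpha^2)$. Suppose a mechanism is $(\alpha,\beta)$-accurate on $D$ for every fixed sequence of $k$ queries. Then on some such sequence, with probability at least $1/2$, it makes more than
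\[
(1-\kappa)\,\frac{k\ln(k/\beta)}{2\alpha^2}
\]
evaluations. This holds even if it knows $D$, receives all $k$ oracles at once, and may evaluate them anywhere on $X$.
\end{proposition}

As in \citet{fish20}, the hard queries are tables of biased coin flips. We draw the biases from a long grid, so that nearly every bias has a competitor on each side, and we add up the posterior probabilities of error over all $k$ queries. The details are in Appendix~\ref{app:lower}.

\section{An Application to Convex Optimization}\label{sec:opt}

Any algorithm that uses its data only through statistical queries can be run on top of $\M$. We illustrate this with gradient descent. Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $1$. An \emph{optimization query} is a loss $f(x,\vartheta)$ that is convex and differentiable in $\vartheta$, with $\|\nabla_\vartheta f\|_2\le1$. An $\alpha$-accurate answer is a point that minimizes $\bar f(\vartheta)=\E_{x\sim D}f(x,\vartheta)$ over $\Theta$ to within $\alpha$.

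\begin{corollary}
With probability $1-\beta$, any $k$ adaptive optimization queries can be answered $\alpha$-accurately using $\tilde O(\sqrt{dk}/\alpha^2)$ samples and $\tilde O(d/\alpha^4)$ gradient evaluations per query.
\end{corollary}

\begin{proof}
\citet{feldman17a} show that the mean of a random vector in the Euclidean unit ball of $\mathbb R^d$ can be estimated to $\ell_2$ error $\epsilon$ from $2d$ statistical queries of accuracy $\Omega(\epsilon)$. Use this with $\epsilon=\alpha/2$ to estimate each gradient of $\bar f$. Run $T=\lceil16/\alpha^2\rceil$ steps of projected gradient descent with step size $\eta=\alpha/8$. The estimated gradients have norm at most $2$. By convexity and the regret bound of \citet{zinkevich03}, the average iterate has excess loss at most $1/(2\eta T)+2\eta+\alpha/2\le\alpha$. Now apply Theorem~\ref{thm:main}, with $\kappa=1$ and the largest allowed $L$, to the $2dkT$ statistical queries.
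\end{proof}

Under somewhat different assumptions on the loss, \citet{fish20} obtained $\tilde O(d^{3/2}\sqrt k/\alpha^5)$ samples. The reduction above, run with their mechanism, would give $\tilde O(\sqrt{dk}/\alpha^3)$. With $\M$, this black-box approach matches the sample size that \citet{bassily16} obtain from a dedicated private optimizer.

\appendix

\section{Answering Statistical Queries}\label{app:main}

We first analyze the two routines and then prove part 3 of Theorem~\ref{thm:main}.

\subsection{Estimates and Updates}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By Hoeffding's inequality, the subsample mean deviates from $\bar v$ by more than $\eta/3$ with probability at most $2e^{-\ell\eta^2/162}\le2e^{-\rho}$. Also $|U|\le1$ and $\Pr[|W|>1]=e^{-\rho}$. This proves the first claim.

Let $\nu$ be the density of $\frac\eta3(U+W)$. It is positive and continuously differentiable. Since it is a mixture of shifted Laplace densities,
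\begin{equation}\label{eq:loglip}
|\nu'|\le(3\rho/\eta)\,\nu .
\end{equation}
The density $\phi$ of $U$ satisfies $\int_{-1}^1(\phi')^2/\phi=12$. For a random density $f$, Cauchy--Schwarz gives $(\E f')^2/\E f\le\E[(f')^2/f]$ pointwise, with $0/0=0$. As $\nu$ is also a mixture of shifts of the density of $\eta U/3$,
\begin{equation}\label{eq:fisher}
\int(\nu')^2/\nu\le108/\eta^2 .
\end{equation}
For the same reasons, any mixture of shifts of $\nu$ satisfies \eqref{eq:loglip} and \eqref{eq:fisher}.

Let $v,v'$ differ in coordinate $i$. For $s\in[0,1]$, let $A_s$ be the subsample mean of $(1-s)v+sv'$, and define
\[
p_s(a)=\E[\nu(a-A_s)],\qquad \tilde p_s(a)=\E[\nu(a-A_s)\mid i_1=i].
\]
Then $p_0$ and $p_1$ are the densities of $P$ and $Q$. Resetting $i_1$ to $i$ moves $A_s$ by at most $6/\ell$. By \eqref{eq:loglip}, this changes $\ln\nu(a-A_s)$ by at most $1/9$, so $\tilde p_s\le2p_s$. By the symmetry of the $\ell$ draws,
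\[
\partial_sp_s(a)=-\frac{v_i'-v_i}{\ell}\sum_{t=1}^{\ell}\E\big[\mathbf 1\{i_t=i\}\,\nu'(a-A_s)\big]=-\frac{v'_i-v_i}{N}\,\tilde p_s'(a).
\]
Applying \eqref{eq:loglip} and \eqref{eq:fisher} to $\tilde p_s$ gives
\[
|\partial_s\ln p_s|\le\frac{12M\rho}{N\eta}\le\frac{36\rho}{N\eta},\qquad
\int\frac{(\partial_sp_s)^2}{p_s}\le\frac{864M^2}{(N\eta)^2}.
\]
Since $Z=-\int_0^1\partial_s\ln p_s\,ds$, the first inequality bounds $|Z|$. It also gives $p_0\le e^{1/8}p_s$. Hence
\[
\E_P[Z^2]\le\int_0^1\!\!\int p_0\,(\partial_s\ln p_s)^2\,da\,ds\le\frac{864\,e^{1/8}M^2}{(N\eta)^2}\le\frac{1000M^2}{(N\eta)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $R_i=\max_{g^*=\pm\lambda}\frac1K\sum_tv_i^t(g^*-g_i^t)$, and let $R$ be the average of the $R_i$. We must show that $R\le2\eta$. Always $R\le2\lambda$, so assume $\eta<\lambda$.

Fix $i$ and $g^*$. Put $B_t=\mathbf 1\{i\in I_t\}$ and $H_t=v_i^t(g^*-g_i^t)-\eta/2$, so that $|H_t|\le5\lambda/2$. Projection does not increase the distance to $g^*$, so $(g_i^{t+1}-g^*)^2\le(g_i^t-g^*)^2-2\eta B_tH_t$. Summing over $t$,
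\begin{equation}\label{eq:ogd}
\sum_tB_tH_t\le\frac{\lambda^2}{2\eta}.
\end{equation}
Let $\omega=\eta/(13\lambda^2)$. Then $|\omega H_t|\le1$ and $\omega H_t^2\le\eta/2$. Condition on everything before $I_t$ is drawn, and use $e^{x}\le1+x+x^2$ for $|x|\le1$:
\[
\E\,e^{-\omega B_tH_t}=1+p(e^{-\omega H_t}-1)\le\exp\big(-p\omega(H_t-\eta/2)\big).
\]
Thus $\E\exp\big(p\omega\sum_t(H_t-\eta/2)-\omega\sum_tB_tH_t\big)\le1$. With \eqref{eq:ogd}, this gives $\E\exp\big(p\omega\sum_t(H_t-\eta/2)\big)\le e^{1/26}$. Adding the bounds for the two values of $g^*$ yields $\E\,e^{p\omega K(R_i-\eta)}\le3$. By convexity the same bound holds for $R$. Markov's inequality now gives $\Pr[R>2\eta]\le3e^{-p\omega K\eta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 3}

Note that $r,\Lambda_0\le\Lambda=O(\ln(k/(\kappa\alpha\beta)))$. If $k<8\Lambda/\theta^2$, accuracy follows from Hoeffding's inequality and a union bound, and the mechanism uses $O(L^8r^3\Lambda/\alpha^2)$ samples. From now on assume
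\begin{equation}\label{eq:largek}
k\ge8\Lambda/\theta^2 .
\end{equation}
In particular $\ln(3/\theta)\le r$. The sample size is
\[
N_0+(L+1)m=O\left(\frac{\sqrt{k\Lambda_0}}\tau+\frac{L^8r^2\Lambda_0}{\tau^2}+\frac{\sqrt{k\Lambda/r}}{\tau}+\frac{L^7k^{1/L}r^3\Lambda}{\tau^2}\right).
\]
This is within the stated bound because $\Lambda/r\le2+\ln(1/\tau)\le\Lambda_0$.

To prove accuracy, we define a process $\R$ that knows $D$ and ignores the test. We show that $\R$ is private, deduce that it is accurate, and then show that $\M$ gives the same answers.

\paragraph{Step 1: the reference process.}
The process $\R$ interacts with $\A$ and keeps blocks and weights as $\M$ does. In \emph{every} round it draws, in this order: $\hat d_1,\dots,\hat d_L$; the audit coin; $z$; the estimates $y_0,\hat u_1,\dots,\hat u_L$; and $h$. These are defined as in Algorithm~\ref{alg:main}, each with fresh randomness and with the weights from the start of the round. They determine $e_1,\dots,e_L$, $y$, and the interval
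\[
J=[y-\alpha+2\tau,\ y+\alpha-2\tau].
\]
In an audit, $\R$ then performs the updates of Algorithm~\ref{alg:main}.

Call a round \emph{open} if it is an audit or if $|z-q(D)|>12\tau$, and \emph{closed} otherwise. In an open round $\R$ answers with the point of $J$ nearest to $z$. In a closed round it answers $z$.

For $j\in[L]$, an \emph{alarm at level $j$} is a round with $e_j\ne0$, whether or not it is an audit. Its sign is $\sign e_j$. An \emph{alarm at level $0$} is an audit with $|y-z|>8\tau$, and its sign is $\sign(y-z)$. Set
\[
K_0=\lceil\theta^2k/4\rceil,\qquad K_j=\lceil m\lambda_j^2/\theta\rceil\quad(j\in[L]),\qquad k'=\lceil5\theta k\rceil .
\]
The process halts at the end of any round in which the number of alarms at some level $j$ reaches $K_j$, or the number of open rounds reaches $k'$. Otherwise it halts after round $k$.

The \emph{transcript} of $\R$ records $e_1,\dots,e_L$, the audit coin and $z$ in every round. In open rounds it also records $y_0,\hat u_1,\dots,\hat u_L$ and the index intervals of any updates. The unrecorded values affect neither the answers nor the weights. With $D$ and $\A$ fixed, the transcript determines all queries, answers, alarms and signs, and the halting time. In particular, it determines the functions
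\[
F_j=\frac1{K_j}\sum_{\text{alarms $t$ at level $j$}}s_{j,t}\,q_t\qquad(0\le j\le L),
\]
where $s_{j,t}$ is the sign of the alarm. Each $F_j$ takes values in $[-1,1]$.

\paragraph{Step 2: privacy.}
We claim that, with the other blocks fixed, the transcript is $(\lambda_0/8,e^{-\Lambda_0})$-private in $S_0$ and $(\lambda_j/8,e^{-\Lambda})$-private in $S_j$ for $1\le j\le L+1$.

At any time, $g_{j,i}$ is a function of the transcript so far and of the single point $x_{j,i}$. So, given the earlier entries, changing $x_{j,i}$ changes at most one coordinate of any vector passed to $\Est$. We may therefore use Lemma~\ref{lem:est}. Its bound on $|Z|$ also holds for $e_j$, which is a function of $\hat d_j$. We apply Lemma~\ref{lem:comp}, treating entries whose conditional law does not involve the changed block as dense with charge $0$. The implied constants in this step do not depend on $C$.

\emph{Block $S_0$.} Only the entries $z$ involve $S_0$, and we treat them as dense, with $M=2$. We may take $b=36r/(N_0\tau)$, and the total charge is $V\le4000k/(N_0\tau)^2$. By the definitions of $N_0$ and $\lambda_0$, and by \eqref{eq:largek},
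\begin{equation}\label{eq:N0}
N_0\lambda_0\tau=\min\Big\{N_0\tau,\ \tfrac12\theta\tau\sqrt{kN_0}\Big\}\ge\tfrac12\sqrt{Ck\Lambda_0}\ge\tfrac12\sqrt C\,r\Lambda_0 .
\end{equation}
Hence $b/\lambda_0=O(1/(\sqrt C\Lambda_0))$ and $V/\lambda_0^2=O(1/(C\Lambda_0))$. For large $C$, the hypotheses of both lemmas hold.

\emph{Block $S_j$, $j\ge1$.} Take $b=36r/(m\gamma)$. Since $\lambda_j\ge\tau\ge\gamma$,
\begin{equation}\label{eq:m}
m\lambda_j\gamma\ge m\tau\gamma\ge Cr^2\Lambda,
\end{equation}
so $b/\lambda_j=O(1/(C\Lambda))$. Three kinds of entries involve $S_j$.
\begin{itemize}
\item If $j\le L$, there are at most $k'\le6\theta k$ entries $\hat u_j$. They are dense with $M=\lambda_j$. Their total charge is $O(\theta k\lambda_j^2/(m\gamma)^2)=O(\lambda_j^2/(C^2\Lambda))$.
\item If $j=1$, there are at most $k'$ entries $y_0$. They are dense with $M=1$, and their total charge is $O(\theta k/(m\gamma)^2)$. This is $O(\lambda_1^2/(C^2\Lambda))$: use the first term of $m$ if $\lambda_1=1$, and \eqref{eq:m} if $\lambda_1=\tau\sqrt k$.
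\item The entries $e_l$ with $l\in\{j-1,j\}\cap[L]$ are treated as sparse. For these $l$ we have $K_l\le2m\lambda_l^2/\theta\le2mk^{1/L}\lambda_j^2/\theta$. Their total charge is therefore
\[
O\left(\frac{r^2}{(m\gamma)^2}\cdot\frac{mk^{1/L}\lambda_j^2}{\theta}\right)=O\left(\frac{\lambda_j^2}{C\Lambda}\right),
\]
by the second term of $m$.
\end{itemize}
For large $C$, Lemma~\ref{lem:comp} proves the claim.

\paragraph{Step 3: a good event.}
We list five properties of a run of $\R$ and bound the probability that each fails.

\smallskip\noindent(a) \emph{Every call $\Est(\cdot\,;\eta,r)$ has error at most $\eta$.} There are at most $(2L+2)k$ such calls, so this fails with probability at most $12Lke^{-r}$.

\smallskip\noindent(b) \emph{In every round, $|h-q(S_{L+1})|\le\alpha-17\tau$.} By Hoeffding's inequality and the first term of $\ell_*$, this fails with probability at most $\beta/2$.

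\smallskip\noindent(c) \emph{The following inequalities hold:}
\begin{align}
|q_t(S_{L+1})-q_t(D)|&\le\tau&&\text{in every round }t,\label{eq:top}\\
F_0(D)-F_0(S_0)&\le\lambda_0|F_0|(S_0)+2\tau,\label{eq:gen0}\\
F_j(S_{j+1})-F_j(S_j)&\le\lambda_j|F_j|(S_j)+5\gamma&&\text{for }j\in[L].\label{eq:genj}
\end{align}
We apply Lemma~\ref{lem:transfer} to one block at a time, regarding the other blocks as internal randomness. For $S_0$ we use $(\eta,\xi)=(\tau,\beta/8)$, and for the other blocks $(\eta,\xi)=(\gamma,e^{-r})$. The hypotheses follow from Step~2, \eqref{eq:N0} and \eqref{eq:m}.

For \eqref{eq:top}, take $f=q_t$, with $f=0$ if round $t$ is not reached. As $\lambda_{L+1}=\tau$, the deviation is at most $e^{\tau/4}-1+\gamma\le\tau$.

For the other two, we use $e^{\lambda/2}\le1+\lambda$ and $e^{-\lambda/2}\ge1-\lambda$ for $\lambda\in[0,1]$. The lemma gives
\[
F_0^+(D)\le(1+\lambda_0)F_0^+(S_0)+\tau,\qquad F_0^-(D)\ge(1-\lambda_0)F_0^-(S_0)-\tau,
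\]
and subtracting yields \eqref{eq:gen0}. For $j\ge1$, compare $S_{j+1}$ with $D$ and then $D$ with $S_j$. Since $\lambda_{j+1}\le\lambda_j$, each comparison has factor at most $e^{\lambda_j/4}$. Thus
\[
F_j^+(S_{j+1})\le(1+\lambda_j)F_j^+(S_j)+3\gamma,\qquad F_j^-(S_{j+1})\ge(1-\lambda_j)F_j^-(S_j)-2\gamma,
\]
and subtracting yields \eqref{eq:genj}. In all, (c) fails with probability at most $\beta/4+(2k+4L)e^{-r}$.

\smallskip\noindent(d) \emph{For $0\le j\le L$, writing $u_{j,t}$ for the value of $u_j$ in round $t$,}
\begin{equation}\label{eq:learn}
\frac1{K_j}\sum_{\text{alarms $t$ at level $j$}}s_{j,t}\,u_{j,t}\ \ge\ \lambda_j|F_j|(S_j)-2\eta_j .
\end{equation}
Condition on the sample and apply Lemma~\ref{lem:regret} with one step per alarm, using the vector $(s_{j,t}\,q_t(x_{j,i}))_i$. Pad with zero vectors if there are fewer than $K_j$ alarms. For $j\ge1$, the alarm and its sign are determined before the audit coin is tossed, so each index is updated with probability $p=\theta\lceil13r/\gamma^2\rceil/m$. For $j=0$, every alarm causes an update, so $p=\lceil13r/\tau^2\rceil/N_0$; also $K_0\ge N_0\lambda_0^2$. In both cases $pK_j\eta_j^2/(13\lambda_j^2)\ge r$. So (d) fails with probability at most $3(L+1)e^{-r}$.

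\smallskip\noindent(e) Call a round \emph{biased} if $|w-q(D)|>11\tau$. \emph{Each of the following occurs in fewer than $2\theta k$ rounds: an audit; $|z-w|>\tau$; $|h-q(S_{L+1})|>\tau$. Moreover, if there are at least $\lceil\theta k\rceil$ biased rounds, then at least $K_0$ of them are audits.}

Each of the first three events has probability at most $\theta$ given the sample and the previous rounds, by Lemma~\ref{lem:est} and the second term of $\ell_*$. By the Chernoff bound, each count reaches $2\theta k$ with probability at most $e^{-\theta k/3}$. Whether a round is biased is determined before its coin is tossed, and $K_0\le\theta^2k/2$. The Chernoff bound for the coins of the first $\lceil\theta k\rceil$ biased rounds shows that the last statement fails with probability at most $e^{-\theta^2k/8}$. By \eqref{eq:largek}, (e) fails with probability at most $4e^{-r}$.

\smallskip
The failure probabilities sum to at most $3\beta/4+25Lke^{-r}=\beta$. For the rest of the proof, assume that (a)--(e) hold.

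\paragraph{Step 4: no limit is reached.}
By (a), $|e_j-d_j|\le9\gamma$ for every $j$. So \eqref{eq:telescope} and \eqref{eq:top} show that in every round
\begin{equation}\label{eq:y}
|y-q(S_{L+1})|\le\gamma+10L\gamma\le\tau,\qquad |y-q(D)|\le2\tau .
\end{equation}

Suppose that level $j\ge1$ has $K_j$ alarms. By (a), an alarm with sign $s$ satisfies
\[
s\,\big(q(S_{j+1})-q(S_j)-u_j\big)=s\,d_j>7\gamma .
\]
Averaging over the alarms and using \eqref{eq:learn} gives $F_j(S_{j+1})-F_j(S_j)>\lambda_j|F_j|(S_j)+5\gamma$. This contradicts \eqref{eq:genj}.

Suppose that level $0$ has $K_0$ alarms. In an audit we have $|z-w|\le\tau$ by (a). With \eqref{eq:y}, an alarm with sign $s$ therefore satisfies
\[
s\,\big(q(D)-q(S_0)-u_0\big)=s\,(q(D)-w)>5\tau .
\]
Averaging and using \eqref{eq:learn} gives $F_0(D)-F_0(S_0)>\lambda_0|F_0|(S_0)+3\tau$. This contradicts \eqref{eq:gen0}.

A biased audit has $|y-z|>11\tau-2\tau-\tau=8\tau$, so it is an alarm at level $0$. There are fewer than $K_0$ of these, so by (e) there are fewer than $\theta k$ biased rounds. Every open round is an audit, is biased, or has $|z-w|>\tau$. By (e) there are fewer than $5\theta k$ open rounds. Hence $\R$ reaches none of its limits and answers all $k$ queries.

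\paragraph{Step 5: $\R$ is accurate and $\M$ agrees with it.}
In a closed round, \eqref{eq:y} gives $|z-y|\le14\tau\le\alpha-2\tau$, so $z\in J$. Thus in every round $\R$ answers with the point of $J$ nearest to $z$. By \eqref{eq:y}, every point of $J$ is within $\alpha$ of $q(D)$.

Now run $\M$ on the same sample, using the same randomness as $\R$ for each quantity that it computes. Suppose the two have the same weights and have given the same answers before some round, and that $\M$ has not given up. They receive the same query, and they make the same updates, since updates occur only in audits. If $\M$ computes the ladder, it returns the point of $J$ nearest to $z$. If it stops at the test, then by (b) and \eqref{eq:y},
\[
|z-y|\le|z-h|+|h-q(S_{L+1})|+|q(S_{L+1})-y|\le14\tau+(\alpha-17\tau)+\tau=\alpha-2\tau .
\]
So $z\in J$, and the two answers again coincide.

Finally, consider a closed round with $|h-q(S_{L+1})|\le\tau$. By \eqref{eq:top} it has $|z-h|\le14\tau$, so $\M$ stops at the test. By Step~4 and (e), there are fewer than $7\theta k$ other rounds, so $\M$ never gives up. By induction, $\M$ gives the same $k$ answers as $\R$. They are all within $\alpha$ of the truth, on an event of probability at least $1-\beta$. \qed

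\section{Transfer Theorem}\label{app:transfer}

We use two standard facts. First, following an $(\epsilon,\delta)$-private algorithm by an adaptively chosen $(\epsilon,0)$-private one is $(2\epsilon,\delta)$-private \citep{dwork14}. Second, suppose each of $T'$ candidates has a score $\sigma$ that changes by at most $\Delta$ when one sample point changes. Choosing a candidate with probability proportional to $e^{\epsilon\sigma/(2\Delta)}$ is $(\epsilon,0)$-private, and the expected score of the choice is at least $\max\sigma-(2\Delta/\epsilon)\ln T'$ \citep[see][]{bassily16}.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Suppose that the first inequality fails with probability greater than $\xi$. Let $T=\lceil1/\xi\rceil$, so that $T+1\le2/\xi$. A monitor runs the algorithm on independent samples $S^1,\dots,S^T$ and obtains $f_1,\dots,f_T$. Its candidates are the pairs $(f_t,t)$ and the pair $(0,1)$, where $0$ is the zero function. The score of $(f,t)$ is $f(D)-e^{2\epsilon}f(S^t)$. The monitor selects a pair $(f^*,t^*)$ as above, with $\Delta=2/N$. It is $(2\epsilon,\delta)$-private in the combined sample.

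The largest score is nonnegative, and it exceeds $\eta$ with probability at least $1-(1-\xi)^T>1/2$. Therefore
\begin{equation}\label{eq:monitor}
\E\big[f^*(D)-e^{2\epsilon}f^*(S^{t^*})\big]>\frac\eta2-\frac{4\ln(2/\xi)}{\epsilon N}\ge\frac\eta4 .
\end{equation}

Now fix $t$ and $i$, let $x$ be the $i$th point of $S^t$, and let $x'\sim D$ be independent of everything else. Apply privacy to the $[0,1]$-valued quantity $\mathbf 1\{t^*=t\}f^*(x')$, comparing the original input with the input in which $x'$ replaces $x$. Since $x$ and $x'$ are exchangeable,
\[
\E[\mathbf 1\{t^*=t\}f^*(x')]\le e^{2\epsilon}\,\E[\mathbf 1\{t^*=t\}f^*(x)]+\delta .
\]
Averaging over $i$ and summing over $t$ bounds the left side of \eqref{eq:monitor} by $T\delta\le\eta/4$, a contradiction.

The second inequality is proved in the same way, with the score $f(S^t)-e^{2\epsilon}f(D)$ and with privacy applied in the opposite direction.
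\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $\zeta\in(0,1/4]$, depending only on $\kappa$, such that
\begin{equation}\label{eq:zeta}
(1-\kappa)\,\frac{(1+2\zeta)^2}{1-\zeta}\left(\frac1{1-4\zeta^2}+\frac\zeta2\right)\le1-\frac\kappa2 .
\end{equation}
Let $\xi=\zeta/64$, $\Delta=(1+2\zeta)\alpha$ and $G=\{\frac12+j\Delta:j\in\mathbb Z,\ |j|\le\lceil1/\xi\rceil\}$. For small $c$ we have $G\subseteq[\frac12-\zeta,\frac12+\zeta]$. Draw $p_1,\dots,p_k$ independently and uniformly from $G$. Given these, let all values $q_t(x)$ be independent, with $q_t(x)\sim\mathrm{Bernoulli}(p_t)$.

Call $a_t$ \emph{wrong} if $|a_t-p_t|>(1+\zeta)\alpha$. If $c\le2\zeta^2$, Hoeffding's inequality gives $\max_t|q_t(D)-p_t|\le\zeta\alpha$ with probability at least $1-\beta$. By accuracy,
\begin{equation}\label{eq:wrong}
\Pr[\text{some answer is wrong}]\le2\beta .
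\end{equation}

We may assume that no evaluation is repeated. The values read from $q_t$ can then be generated as the first $n_t$ terms of an infinite i.i.d.\ $\mathrm{Bernoulli}(p_t)$ sequence, where $n_t$ is the number of evaluations of $q_t$. The \emph{view} of the mechanism consists of its sample, its coins and the values it reads. The likelihood of a view factors over $t$. Given the view, the $p_t$ are therefore independent, and the posterior $\pi_t(p)$ is proportional to the probability of the $n_t$ observed values under bias $p$.

Put $A=\Delta^2\big(\frac2{1-4\zeta^2}+\zeta\big)$ and $B=\frac9{2\zeta}\ln\frac1\xi$. Call $t$ \emph{typical} if
\begin{enumerate}
\item[(i)] $p_t$ is not an endpoint of $G$;
\item[(ii)] $\pi_t(p_t)\ge\xi/|G|$;
\item[(iii)] $\pi_t(p')\ge e^{-An_t-B}\,\pi_t(p_t)$ for both $p'=p_t\pm\Delta$.
\end{enumerate}
Condition (i) fails with probability $2/|G|\le\xi$. Condition (ii) fails with probability at most $\xi$, because $p_t$ has law $\pi_t$ given the view.

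For (iii), condition on an interior value $p_t=p$ and fix a neighbor $p'$. Let $Z_i$ be the log-likelihood ratio of $p$ to $p'$ for the $i$th term of the sequence. Its mean is
\[
\int_{p'}^{p}\frac{p-x}{x(1-x)}\,dx\le\frac{2\Delta^2}{1-4\zeta^2},
\]
and it lies in an interval of length at most $\Delta/(\frac14-\zeta^2)\le6\Delta$. By Hoeffding's lemma, $\exp\big(\frac{2\zeta}9\sum_{i\le N}(Z_i-A)\big)$ is a supermartingale in $N$. Ville's maximal inequality shows that, with probability at least $1-\xi$, we have $\sum_{i\le N}Z_i\le AN+B$ for all $N$ simultaneously, and in particular for $N=n_t$.

So $t$ is atypical with probability at most $4\xi=\zeta/16$. By Markov's inequality, with probability at least $7/8$ at most $\zeta k/2$ indices are atypical.

Let $\bar n=(1-\kappa)\ln(k/\beta)/(2\alpha^2)$, and suppose that the proposition fails. Then $\sum_tn_t\le k\bar n$ with probability at least $1/2$, and in that case at least $\zeta k$ indices have $n_t\le\bar n/(1-\zeta)$. By \eqref{eq:zeta}, with probability at least $3/8$ there are at least $\zeta k/2$ typical indices with $An_t\le(1-\kappa/2)\ln(k/\beta)$.

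For such an index, one of $p_t\pm\Delta$ is at distance at least $\Delta>(1+\zeta)\alpha$ from $a_t$. The posterior probability $\varepsilon_t$ that $a_t$ is wrong is therefore at least $(\xi/|G|)\,e^{-B}(\beta/k)^{1-\kappa/2}$. So with probability at least $3/8$,
\[
\sum_t\varepsilon_t\ge\frac{\zeta\xi e^{-B}}{2|G|}\,\beta\,(k/\beta)^{\kappa/2}\ge16\beta,
\]
where the last step holds for small $c$. By posterior independence and $\beta\le1/8$,
\[
\Pr[\text{some answer is wrong}]=\E\Big[1-\prod_t(1-\varepsilon_t)\Big]\ge\tfrac38\big(1-e^{-16\beta}\big)\ge3(1-e^{-2})\beta>2\beta .
\]
This contradicts \eqref{eq:wrong}.
\end{proof}

\section{Privacy Accounting}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $\omega=2\ln(1/\delta)/\epsilon$, so that $\omega\ge1$ and $\omega b\le1/8$. We show that, given the earlier entries, an entry with charge $\chi$ satisfies
\begin{equation}\label{eq:step}
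\E_P\exp(\omega Z-2\omega^2\chi)\le1 .
\end{equation}
We use $e^x\le1+x+x^2$ for $|x|\le1$. From $\E_Pe^{-Z}=1$ we get $\E_PZ\le\E_PZ^2$, and hence
\begin{equation}\label{eq:mgf}
\E_Pe^{\omega Z}\le1+2\omega^2\,\E_PZ^2 .
\end{equation}
This proves \eqref{eq:step} for dense entries.

For a sparse entry, let $\pi=P(Y\ne0)$ and $\pi'=Q(Y\ne0)$. We claim that $\E_PZ^2\le5b^2\pi$. This is clear if $\pi\ge1/4$. Otherwise $\pi,\pi'\le1/2$ and $|\pi-\pi'|\le2b\pi$. On the event $Y=0$ we then have $|Z|=\big|\ln\frac{1-\pi}{1-\pi'}\big|\le4b\pi$. So $\E_PZ^2\le b^2\pi+16b^2\pi^2\le5b^2\pi$, as claimed. Now put $a=60\omega^2b^2\le1$. By \eqref{eq:mgf} and $1-e^{-a}\ge a/2$,
\[
\E_P\exp\big(\omega Z-a\mathbf 1\{Y\ne0\}\big)\le1+\frac{a\pi}6-e^{-1/8}(1-e^{-a})\,\pi\le1,
\]
which is \eqref{eq:step}.

Let $Z_{\mathrm{tot}}$ be the sum of the values $Z$ over the transcript. This is the log-likelihood ratio of the whole transcript. Iterating \eqref{eq:step} and using the bound on the total charge gives $\E_S\,e^{\omega Z_{\mathrm{tot}}}\le1/\delta$. By Markov's inequality, $\Pr_S[Z_{\mathrm{tot}}>\epsilon]\le e^{-\omega\epsilon}/\delta=\delta$. For any event $E$, it follows that
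\[
\Pr_S[E]\le\Pr_S[E,\ Z_{\mathrm{tot}}\le\epsilon]+\delta\le e^\epsilon\,\Pr_{S'}[E]+\delta.\qedhere
\]
\end{proof}

\end{document}
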